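# Distributed Information Bottleneck for Hierarchical Discrete and Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed information bottleneck problem, several encoders send rate-limited descriptions that should together be informative about a hidden target. The information-rate region is known when the observations are independent given the target. We replace this assumption with a hierarchical one, which also covers overlapping views, chains of degraded observations and trees that converge to the target. We establish i) a single-letter characterization for discrete sources with nested observations, and ii) a log-determinant characterization for vector Gaussian sources, for which we prove that Gaussian test channels are optimal. Both hold at all rates and for any number of encoders. We then determine all connected Bayesian networks and Markov random fields that guarantee the optimality of Gaussian test channels.

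## I. Introduction

The information bottleneck (IB) method of Tishby, Pereira and Bialek [1] seeks a short description of an observation that remains informative about a target $X$. In the distributed version (D-IB), the observations $Y_1,\ldots,Y_K$ are held by separate encoders. Estella Aguerri and Zaidi [2] found the optimal tradeoff between information and rates for discrete sources, using the logarithmic-loss CEO theorem of Courtade and Weissman [3], and for vector Gaussian sources. These results were later extended to decoder side information [4] and to hypothesis testing [5].

All these characterizations require the observations to be independent given the target and the side information, if any. This excludes, for example, two encoders that share a sensor. The assumption cannot simply be removed, since lattice codes can outperform Gaussian test channels in distributed Gaussian compression [6].

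The closest results without it are the following. Vera, Rey Vega and Piantanida [7] solved a two-encoder problem with degraded observations in which one encoder overhears the other. Under quadratic distortion, Gaussian test channels are optimal for scalar Gauss–Markov trees [8] and for a vector source with a single helper [9].

In this paper, we arrange the encoders in a forest and require conditional independence only between different branches. Theorems 1 and 2 characterize the resulting region for discrete sources with nested observations and for vector Gaussian sources. They reduce to Theorems 1 and 2 of [2] when the forest has no edges. The main step is an extremal result, Lemma 3, which shows that one Gaussian scheme matches an arbitrary scheme at all levels of the forest simultaneously.

In the second part, we ask which graphical models can replace the Markov assumption of [2]. Theorem 3 gives a complete answer. Up to Markov equivalence, the connected Bayesian networks that guarantee Gaussian optimality are the unions of paths leaving $X$ and the trees converging to $X$. Theorem 2 covers both families.

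*Notation:* Logarithms are natural. We write $\mathcal K=\{1,\ldots,K\}$, $Y_{\mathcal S}=(Y_k)_{k\in\mathcal S}$, $Y=Y_{\mathcal K}$, $U_{<k}=(U_1,\ldots,U_{k-1})$ and $R(\mathcal S)=\sum_{k\in\mathcal S}R_k$. Markov chains are written $A-B-C$. The covariance of $Y$ is $\Sigma_y$, and its conditional covariance given $X$ is $\Sigma_{y|x}$. We set $\mathrm{mmse}(A|B)=\mathrm E[\mathrm{Cov}(A|B)]$. The symbol $\oplus$ denotes a block-diagonal sum.

## II. System Model

Let $(X^n,Y^n)$ consist of $n$ i.i.d. copies of $(X,Y_1,\ldots,Y_K)$. Encoder $k$ sends an index $J_k=\phi_k(Y_k^n)\in\{1,\ldots,M_k\}$.

**Definition 1.** A nonnegative tuple $(\Delta,R_1,\ldots,R_K)$ is achievable if, for some $n$ and some encoders,
$$nR_k\ge\log M_k\quad(k\in\mathcal K),\qquad n\Delta\le I(X^n;J).$$
The information-rate region $\mathcal R_{\rm IB}$ is the closure of the set of achievable tuples.

A *forest* is a partial order on $\mathcal K$ in which the elements above any given element are totally ordered. Let $\mathcal B_k$ be the set of encoders strictly below $k$, and let $\mathcal A_k=\mathcal B_k\cup\{k\}$. A set $\mathcal T$ is a *lower set* if $\mathcal B_k\subseteq\mathcal T$ for all $k\in\mathcal T$. It is then the disjoint union of the sets $\mathcal A_k$ over its maximal elements. A numbering is *admissible* if $\mathcal B_k\subseteq\{1,\ldots,k-1\}$ for all $k$. We use only admissible numberings.

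**Definition 2.** The source is *hierarchical* if there are a forest and a random variable $V$, with $V-X-Y$, such that:

- **(C1)** $Y_{\mathcal B_k}-Y_k-(X,Y_{\mathcal K\setminus\mathcal A_k})$ for every $k$.
- **(C2)** For any pairwise incomparable $k_1,\ldots,k_m$, the blocks $Y_{\mathcal A_{k_1}},\ldots,Y_{\mathcal A_{k_m}}$ are independent given $V$.

For discrete sources, all alphabets, including that of $V$, are finite. For Gaussian sources, $(V,X,Y)$ is jointly Gaussian. The observations are *nested* if $Y_{\mathcal B_k}$ is a function of $Y_k$ for every $k$, in which case (C1) is automatic.

The following sources are hierarchical.

1. *Conditionally independent observations.* Take no edges and $V=X$. This is the model of [2].
2. *Overlapping views.* Each encoder reads a nonempty set of sensors. The sensors are independent given $X$, and any two of the sets are disjoint or nested. Order the encoders by inclusion, breaking ties arbitrarily, and take $V=X$.
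3. *Degraded chains.* The observations form chains $X-Y_k-Y_l-\cdots$ that are independent given $X$. In each chain, place the encoders nearer to $X$ higher, and take $V=X$.
4. *Converging trees.* The source is a Bayesian network on a tree whose edges all point toward $X$. The forest is the tree with $X$ removed, and $V$ is constant.

## III. Information-Rate Region Characterization

A *scheme* is a tuple $(Q,U_1,\ldots,U_K)$ whose joint law with the source is
$$p(q)\,p(v,x,y)\prod_{k=1}^Kp(u_k|y_{\mathcal A_k},u_{\mathcal B_k},q).\tag{1}$$
Equivalently, $U_k=f_k(Y_{\mathcal A_k},U_{\mathcal B_k},Q,\xi_k)$, where $Q,\xi_1,\ldots,\xi_K$ and the source are mutually independent. For a lower set $\mathcal T$ with complement $\mathcal S$, define
$$\begin{aligned}\Gamma_{\mathcal T}&:=I(Y;U_{\mathcal T}|Q)-I(Y;U|X,Q)\\&=I(X;U|Q)-I(Y;U_{\mathcal S}|U_{\mathcal T},Q)\\&=I(V;U_{\mathcal T}|Q)+I(X;U|V,Q)-I(Y;U_{\mathcal S}|V,U_{\mathcal T},Q).\end{aligned}\tag{2}$$
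The equalities follow from the chain rule and $V-X-Y-(U,Q)$.

**Theorem 1.** *For a discrete hierarchical source with nested observations, $\mathcal R_{\rm IB}$ is the set of nonnegative tuples for which some scheme satisfies*
$$\Delta\le R(\mathcal T^c)+I(Y;U_{\mathcal T}|Q)-I(Y;U|X,Q)\tag{3}$$
*for every lower set $\mathcal T$. It suffices to take $|\mathcal Q|\le2^K+1$ and $|\mathcal U_k|\le|\mathcal Q||\mathcal Y_k|\prod_{l\in\mathcal B_k}|\mathcal U_l|+2^K$.*

*Proof:* See Appendix A. ∎

**Remark 1.** In Example 1 every set is a lower set, and $\Gamma_{\mathcal T}=I(X;U_{\mathcal T}|Q)-\sum_{k\notin\mathcal T}I(Y_k;U_k|X,Q)$. This gives [2, Theorem 1].

### A. Memoryless Vector Gaussian D-IB

Let $X,Y_1,\ldots,Y_K$ now be real, zero-mean, jointly Gaussian vectors of arbitrary dimensions, with nonsingular joint covariance. A scheme is *Gaussian* if $Q$ is constant and $U_k=C_kY_{\mathcal A_k}+\Xi_k$, with independent standard normal vectors $\Xi_k$. It is *local* if $U_k=C_kY_k+\Xi_k$.

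Let $\mathcal R_{\rm G}$ be the closed convex hull of the nonnegative tuples that satisfy
$$\Delta\le I(X;U),\qquad R(\mathcal S)\ge I(Y;U_{\mathcal S}|U_{\mathcal S^c})\quad(\mathcal S\subseteq\mathcal K)\tag{4}$$
for some local Gaussian scheme. At these rates, Berger–Tung coding [10, Ch. 12] lets the decoder approach the error covariance $\Sigma_{x|u}$. The maximum-entropy bound then gives $\mathcal R_{\rm G}\subseteq\mathcal R_{\rm IB}$. We say that *Gaussian test channels are optimal* if $\mathcal R_{\rm G}=\mathcal R_{\rm IB}$.

The next theorem needs no nesting assumption.

**Theorem 2.** *For every hierarchical vector Gaussian source, Gaussian test channels are optimal. Moreover, $\mathcal R_{\rm IB}$ is the set of nonnegative tuples for which there are matrices $\Omega_k\succeq0$ such that*
$$\Delta\le R(\mathcal T^c)+\tfrac12\log\left|I+\Omega_{\mathcal T}\Sigma_{y_{\mathcal T}}\right|-\tfrac12\log\left|I+\Omega_{\mathcal K}\Sigma_{y|x}\right|\tag{5}$$
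*for every lower set $\mathcal T$. Here $\Omega_k$ has the dimension of $Y_k$, and $\Omega_{\mathcal T}=\bigoplus_{k\in\mathcal T}\Omega_k$.*

*Proof:* See Appendix B. ∎

**Remark 2.** No convex hull or time-sharing variable appears in (5). For circularly symmetric complex $(V,X,Y)$, the formula holds with Hermitian $\Omega_k$ and without the factors $1/2$, as shown at the end of Appendix B. In Example 1, with noise covariances $\Sigma_{n_k}$, the substitution $I-B_k=(I+\Sigma_{n_k}^{1/2}\Omega_k\Sigma_{n_k}^{1/2})^{-1}$ gives the region of [2, Theorem 2].

**Remark 3.** Suppose that the decoder has jointly Gaussian side information $Y_0^n$, the relevance is $I(X^n;J|Y_0^n)/n$, and the source is hierarchical given $Y_0$. Then (5) holds with all covariances conditioned on $Y_0$. The converse applies to each realization of $Y_0^n$, which only shifts the means. Berger–Tung coding with side information achieves the conditional form of (4). This covers the model of [4].

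## IV. Graphical Models for Which Gaussian Test Channels Are Optimal

Consider a graph on $\{0,1,\ldots,K\}$, where vertex $0$ carries $X$ and vertex $k$ carries $Y_k$. Call the graph *Gaussian-optimal* if $\mathcal R_{\rm G}=\mathcal R_{\rm IB}$ for every nonsingular vector Gaussian source, of any dimensions, that factorizes according to it.

A *collider* is a configuration $a\to v\leftarrow b$. Two directed acyclic graphs are *Markov equivalent* if they describe the same distributions. For two orientations of a tree, this holds exactly when they have the same colliders [11].

**Theorem 3.** *A connected directed acyclic graph is Gaussian-optimal if and only if it is Markov equivalent to*

*(i) a union of directed paths that start at $0$ and are otherwise disjoint, or*

*(ii) a tree all of whose edges point toward $0$.*

*A connected undirected graph is Gaussian-optimal if and only if it is a union of paths that start at $0$ and are otherwise disjoint.*

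The necessity part uses two sources. Let $X$, $M\sim\mathcal N(0,P)$ and $N,N'\sim\mathcal N(0,1)$ be independent scalars.

- **Source I:** $X\sim\mathcal N(0,1)$, $Y_a=M+X+N$ and $Y_b=M$.
- **Source II:** $X\sim\mathcal N(0,4P-1)$, $Y_a=M+\frac{X+N}2$, $Y_b=M-\frac{X+N}2$ and $Y_c=X+N'$. Here $Y_a$ and $Y_b$ are independent.

**Proposition 1.** *For large enough $P$, we have $\mathcal R_{\rm G}\ne\mathcal R_{\rm IB}$ for every Gaussian source in which $X$ and some of the observations have the law of Source I or Source II.*

*Proof:* See Appendix C. ∎

*Proof of Theorem 3:* Sufficiency follows from Theorem 2 and Examples 3 and 4.

For necessity, we realize Source I or II on a subgraph and place independent standard normal variables on the unused vertices. Paths and cycles below ignore edge directions. We begin with directed graphs.

*Case 1: some path starting at $0$ has a collider.* Let $u\to a\leftarrow b$ be the first one. The path from $0$ to $u$ has no collider, so it can carry successively noisier copies of $X$, with total noise variance less than one. Set $Y_b=M$. Let $Y_a$ be the sum of the variables at $u$ and $b$ and the remaining part of $N$. This is Source I.

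Assume from now on that Case 1 does not occur. Then:

(∗) If the last edge of a path starting at $0$ points toward $0$, so do all its edges.

*Case 2: there is a cycle.* Join $0$ to the cycle by a shortest path, ending at $z$, possibly with $z=0$. By acyclicity, the cycle has a collider. A collider at $s\ne z$ is impossible. Indeed, $s$ has a cycle neighbor $b\ne z$, and the path from $0$ through $z$ to $s$ along the arc avoiding $b$, followed by $b$, would give Case 1.

Thus the only collider on the cycle is $a\to z\leftarrow b$, and the remaining arc from $a$ to $b$ has none. Put on this arc a scalar Gauss–Markov chain whose ends have the law of $(Y_a,Y_b)$ in Source I. By (∗), the path from $z$ to $0$ is directed toward $0$. Write $X$ as $\mathrm E[X|Y_a,Y_b]$ plus independent noise. Form the conditional mean at $z$, and add an independent share of the noise at each vertex from $z$ to $0$. This is Source I.

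*Case 3: the graph is a tree, and some $v\ne0$ has two neighbors $a,b$ farther from $0$ that do not both point into $v$.* The path from $0$ to $v$, together with the edges $va$ and $vb$, has no collider. We may therefore orient it away from $0$.

In Source I, $(Y_a,Y_b)=(X,0)+G$, where $G$ is independent of $X$ and has nonsingular covariance. Split $G$ into independent parts: small noises added to $X$ along the path, a nonsingular two-dimensional noise added at $v$, and small noises added to the two coordinates at $a$ and $b$. This realizes Source I with a two-dimensional vector at $v$.

*Case 4: the graph is a tree, and Case 3 does not occur.* At every $v\ne0$, the colliders are now exactly those of the tree directed toward $0$. If all edges at $0$ point into $0$, the graph is of type (ii). If there is no collider, then no $v\ne0$ has two farther neighbors, and the graph is of type (i).

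Otherwise there are an edge $0\to c$ and a collider $a\to v\leftarrow b$, with $a,b$ farther from $0$ than $v$. By (∗), the path from $v$ to $0$ is directed toward $0$. Hence $c$ is not on this path and differs from $a$ and $b$. Take the independent pair $Y_a,Y_b$ of Source II, generate $X$ as in Case 2, and set $Y_c=X+N'$. This is Source II.

It remains to treat undirected graphs not of the stated form. If some $v\ne0$ has degree at least three, a shortest path from $0$ to $v$ misses two neighbors of $v$, and the construction of Case 3 applies.

Otherwise there is a cycle through $0$. Let $a,b$ be the neighbors of $0$ on it, and let $p$ be the density of Source I. Let $f$ be the density of a scalar Gauss–Markov chain on the arc from $a$ to $b$ avoiding $0$, whose ends have density $p(y_a,y_b|x=0)$. Consider
$$f\cdot\frac{p(x,y_a,y_b)}{p(y_a,y_b|x=0)}.$$
This is a Gaussian density with marginal $p(x,y_a,y_b)$. The exponent of the ratio has no $y_ay_b$ term, so the density factorizes according to the cycle. ∎

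**Remark 4.** Theorem 3 classifies graphs. Gaussian test channels may still be optimal for particular sources on other graphs, and we do not characterize $\mathcal R_{\rm IB}$ for an arbitrary covariance matrix.

## Appendix A: Proof of Theorem 1

Lemmas 1 and 2 below do not use (C1), nesting or finite alphabets, and we use them again in Appendix B.

### A. Converse

Conditioning on a variable that makes the observations independent follows Wagner and Anantharam [12] and [3].

**Lemma 1.** *Assume (C2). Let $(Q,U)$ be a scheme for $(V^n,X^n,Y^n)$, and put $Q_i=(Q,V^{i-1},V_{i+1}^n,Y^{i-1})$. Then $(Q_i,U)$ is a scheme for the $i$-th letter $(V_i,X_i,Y_{\mathcal K,i})$. For every lower set $\mathcal T$,*
$$I(V^n;U_{\mathcal T}|Q)\le\sum_iI(V_i;U_{\mathcal T}|Q_i),\tag{6}$$
$$I(X^n;U|V^n,Q)\le\sum_iI(X_i;U|V_i,Q_i),\tag{7}$$
$$I(Y^n;U_{\mathcal T}|V^n,Q)=\sum_iI(Y_{\mathcal K,i};U_{\mathcal T}|V_i,Q_i).\tag{8}$$

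*Proof:* Let $\eta_k$ collect the variables $Y_{\mathcal A_k,j}$ for $j>i$ and $\xi_l$ for $l\in\mathcal A_k$. The tuple $(Q_i,\eta_1,\ldots,\eta_K)$ is independent of the $i$-th letter. By (C2), the $\eta_k$ of pairwise incomparable encoders are independent given $Q_i$. Also, $U_{\mathcal A_k}$ is a function of $(Y_{\mathcal A_k,i},Q_i,\eta_k)$.

The set $\{1,\ldots,k\}$ is a lower set in which $k$ is maximal. Hence, given $Q_i$ and the $i$-th letter, $U_{\mathcal A_k}$ is independent of $U_{\{1,\ldots,k\}\setminus\mathcal A_k}$, and its law depends only on $(Y_{\mathcal A_k,i},Q_i)$. This gives (1).

Equation (8) is the chain rule. For (6), the $i$-th chain-rule term is at most $I(V_i;U_{\mathcal T},Q_i)=I(V_i;U_{\mathcal T}|Q_i)$. For (7), the $i$-th term is at most $I(X_i;U,Q_i,X^{i-1}|V_i)$. We may delete $X^{i-1}$, since it is independent of the other variables given $(V^{i-1},Y^{i-1})$. What remains equals $I(X_i;U|V_i,Q_i)$. ∎

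Consider a code and a lower set $\mathcal T$ with complement $\mathcal S$. We have
$$nR(\mathcal S)\ge H(J_{\mathcal S}|J_{\mathcal T})=I(V^n;J_{\mathcal S}|J_{\mathcal T})+I(Y^n;J_{\mathcal S}|V^n,J_{\mathcal T}).$$
Since $V-X-Y$, we also have $I(X^n;J)=I(V^n;J)+I(X^n;J|V^n)$. Therefore
$$n\Delta\le nR(\mathcal S)+I(V^n;J_{\mathcal T})+I(X^n;J|V^n)-I(Y^n;J_{\mathcal S}|V^n,J_{\mathcal T}).\tag{9}$$
Apply Lemma 1 with $U=J$, using (8) for both $\mathcal T$ and $\mathcal K$. Mix the $n$ resulting schemes uniformly, adding the time index to $Q$. The last expression in (2) then gives (3).

For the cardinality bounds, note that there are at most $2^K$ quantities $\Gamma_{\mathcal T}$ and that they are linear in $p(q)$. Carathéodory's theorem bounds $|\mathcal Q|$.

Next, for $k=1,\ldots,K$, vary $p(u_k)$ while fixing the conditional law of all other variables given $U_k$ and preserving $p(q,y_k,u_{\mathcal B_k})$. This preserves (1), the source law, and $H(Y|U_{\mathcal T},Q)$ for every lower set not containing $k$. The terms $H(Y|X,U,Q)$ and $H(Y|U_{\mathcal T},Q)$ with $k\in\mathcal T$ are linear in $p(u_k)$. So at most $2^K$ further linear constraints preserve every $\Gamma_{\mathcal T}$, which gives the bound on $|\mathcal U_k|$. In particular, the region defined by (3) is closed.

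### B. Achievability

**Lemma 2.** *Suppose that a nonnegative tuple satisfies (3) for a scheme with $I(Y;U|Q)<\infty$. For every $\mu\in\mathbb R_+^K$, there are a scheme $(Q,U')$ and an admissible numbering such that*
$$\Delta-\sum_k\mu_kR_k\le I(X;U'|Q)-\sum_k\mu_kI(Y;U'_k|U'_{<k},Q).\tag{10}$$
*If $U$ is Gaussian, $U'$ can be taken Gaussian.*

*Proof:* Let $\nu_k$ be the minimum of $1$ and of the $\mu_l$ with $l$ equal to or above $k$. Then $\nu_k\le\mu_k$, and $\mathcal T_t=\{k:\nu_k\le t\}$ is a lower set. Integrating (3) over $t\in(0,1)$ gives
$$\Delta-\sum_k\nu_kR_k\le I(X;U|Q)-\int_0^1I(Y;U_{\mathcal T_t^c}|U_{\mathcal T_t},Q)\,dt.\tag{11}$$

First delete the descriptions in $\mathcal E=\{k:\nu_k=1\}$. The integral decreases by $I(Y;U_{\mathcal E}|U_{\mathcal E^c},Q)$. The first term decreases by $I(X;U_{\mathcal E}|U_{\mathcal E^c},Q)$, which is no larger. So (11) still holds.

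For $k\notin\mathcal E$, let $\pi(k)$ be the highest encoder $l$, equal to or above $k$, with $\mu_l=\nu_k$. Put $U'_l=(U_k:\pi(k)=l)$. If $l$ is in the range of $\pi$, then $\nu_l=\mu_l<1$, and all encoders strictly above $l$ have larger weight. Hence $\pi$ maps $\mathcal A_l$ into itself. It follows that $U'_l$ can be computed from $(Y_{\mathcal A_l},U'_{\mathcal B_l},Q)$ and the $\xi_k$ with $\pi(k)=l$. Thus $U'$ is a scheme, and it is Gaussian if $U$ is.

Since $\nu_{\pi(k)}=\nu_k$, this regrouping changes no term of (11). Choose an admissible numbering along which $\nu_k$ is nondecreasing. The integral then equals $\sum_k\nu_kI(Y;U'_k|U'_{<k},Q)$, and $\nu_k=\mu_k$ in every nonzero term. As $R_k\ge0$ and $\nu_k\le\mu_k$, (10) follows. ∎

The region $\mathcal R_{\rm IB}$ is closed and convex, contains the origin, and is preserved by raising rates or lowering $\Delta$. By the separation theorem and Lemma 2, it suffices to achieve the point
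$$\Delta=I(X;U|Q),\qquad R_k=I(Y;U_k|U_{<k},Q)\tag{12}$$
for every scheme and admissible numbering.

We use successive quantization and binning, as for the partially separated encoders of [13]. Fix a typical $q^n$. By nesting, encoder $k$ can reproduce the codewords $u^n_{\mathcal B_k}$. It chooses the first word jointly typical with $(q^n,y_k^n,u^n_{\mathcal B_k})$ in an independent random codebook of rate slightly above $I(Y_k,U_{\mathcal B_k};U_k|Q)$.

By (1) and the Markov lemma [10, Lemma 12.1], applied inductively in $k$, this word is jointly typical with $(q^n,x^n,y^n,u^n_{<k})$ with probability tending to one. By the packing lemma, the decoder recovers it from $u^n_{<k}$ and a bin index of rate slightly above
$$I(Y_k,U_{\mathcal B_k};U_k|Q)-I(U_{<k};U_k|Q)=I(Y;U_k|U_{<k},Q).$$
With probability tending to one, $X^n$ is conditionally typical given the decoded words. Hence $H(X^n|J)\le n(H(X|U,Q)+\epsilon)$ for some choice of codebooks, with $\epsilon$ arbitrarily small. This proves (12). ∎

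## Appendix B: Proof of Theorem 2

### A. A Gaussian Extremal Result

Let $N=(N_1,\ldots,N_K)$ and $\Xi$ be independent standard normal vectors, and let $W=FN+\Xi$ for a matrix $F$. Regard $(W,N)$ as a source with target $W$. It satisfies (C2) with $V$ constant. For a scheme for this source, define
$$r_k=I(N;U_k|U_{\mathcal B_k},Q),\quad D_k=\mathrm{mmse}(N_{\mathcal A_k}|U_{\mathcal A_k},Q),\quad\ell=I(W;N|U,Q).$$

**Lemma 3.** *For every scheme with all $r_k$ finite, there is a Gaussian scheme with $r'_k\le r_k$ and $D'_k\preceq D_k$ for all $k$, and with $\ell'\le\ell$.*

The proof uses the rotation idea of Geng and Nair [14]. We rotate a growing number of copies of a near-minimizer, so that no minimizer needs to exist.

*Proof:* Given $Q$, the pairs $(N_{\mathcal A_k},U_{\mathcal A_k})$ of pairwise incomparable encoders are independent of one another and of the remaining components of $N$. So for every lower set $\mathcal T$,
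$$I(N;U_{\mathcal T}|Q)=\sum_{k\in\mathcal T}r_k,\qquad D_{\mathcal T}:=\mathrm{mmse}(N_{\mathcal T}|U_{\mathcal T},Q)=\bigoplus_{k\text{ maximal in }\mathcal T}D_k.\tag{13}$$
Let $D_k^-:=D_{\mathcal B_k}\oplus I=\mathrm{mmse}(N_{\mathcal A_k}|U_{\mathcal B_k},Q)$. Monotonicity of the mmse and the maximum-entropy bound give
$$D_k\preceq D_k^-\preceq I,\qquad-\tfrac12\log|D_k|\le\sum_{l\in\mathcal A_k}r_l.\tag{14}$$

*Step 1: the Gaussian tuples form a closed convex set.* Call $(D_1,\ldots,D_K)$ *feasible* if $0\prec D_k\preceq D_k^-$ for all $k$. A feasible family is realized by the Gaussian scheme with $C_k=(D_k^{-1}-(D_k^-)^{-1})^{1/2}$, for which
$$r_k=\tfrac12\log\frac{|D_k^-|}{|D_k|},\qquad\ell=\tfrac12\log|I+FD_{\mathcal K}F^{\mathsf T}|.\tag{15}$$
Let $\mathcal C$ be the set of tuples $(r,D,\ell)$ that are at least as large, in every component, as the tuple of some feasible family. By (14), feasible families with $r$ at most a given bound form a compact set. So $\mathcal C$ is closed.

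For convexity we use the geometric mean $A\#B$ of positive definite matrices [15, Ch. 4]. It is symmetric and monotone in its arguments, and it respects direct sums and congruences. It satisfies $|A\#B|^2=|A||B|$ and $A\#B\preceq(A+B)/2$. It is also the largest symmetric $G$ with $\begin{pmatrix}A&G\\G&B\end{pmatrix}\succeq0$, which implies
$$I+F(A\#B)F^{\mathsf T}\preceq(I+FAF^{\mathsf T})\#(I+FBF^{\mathsf T}).$$
Consequently, the componentwise geometric mean of two feasible families is feasible. Its $r_k$ are the averages of the two values, and its $D_k$ and $\ell$ are at most the averages. Thus the closed set $\mathcal C$ is midpoint convex, hence convex.

Suppose that the tuple of some scheme lies outside $\mathcal C$. Then there is a functional
$$L=\sum_k\alpha_kr_k+\sum_k\mathrm{tr}(\Lambda_kD_k)+\beta\ell,\qquad\alpha_k,\beta\ge0,\quad\Lambda_k\succeq0,$$
whose value at that scheme is less than $\inf_{\mathcal C}L$. Increasing the $\alpha_k$ slightly, we may assume that they are all positive. Let $L^*\ge0$ be the infimum of $L$ over all schemes. We reach a contradiction by finding a feasible family with $L\le L^*$.

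*Step 2: rotation.* For each $m$, choose a scheme $a_m$ with $L(a_m)\le L^*+m^{-2}$. Take $m$ independent copies of the source and the scheme, and now let $(Q,U)$ denote the collection of all copies.

Apply to the source copies an orthogonal $m\times m$ matrix whose first row is constant and equal to $m^{-1/2}$. The resulting letters $(\bar W^{(i)},\bar N^{(i)})$ are again i.i.d. copies of $(W,N)$. The rotation acts on each encoder's observations separately, so $(Q,U)$ is a scheme for the rotated block.

Let $b_1,\ldots,b_m$ be the single-letter schemes given by Lemma 1. Then
$$\sum_ir_k(b_i)=m\,r_k(a_m),\qquad\sum_i\ell(b_i)\le m\,\ell(a_m),\qquad D_k(b_i)\preceq D_k(a_m).$$
The first relation is (8) for $\mathcal A_k$ and $\mathcal B_k$. The second is (7), since $\ell=I(W;N)-I(W;U|Q)$. For the third, the estimation errors of the copies are i.i.d. and centered, so $\mathrm{mmse}(\bar N^{(i)}_{\mathcal A_k}|U_{\mathcal A_k},Q)=D_k(a_m)$. Conditioning on earlier letters can only reduce this matrix, and for $i=1$ there are none.

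Since $L(b_i)\ge L^*$ for every $i$, we conclude that
$$L(b_1)\le L^*+1/m,\qquad D_k(b_1)=D_k(a_m).\tag{16}$$
The rates of $a_m$ are bounded because all $\alpha_k>0$. By (14), along a subsequence the matrices $D_k(a_m)$ converge to a feasible family $(D_k)$.

*Step 3: passage to the limit.* Fix $k$. Let $P_m$ and $P_m^-$ be the conditional laws of $\bar N^{(1)}_{\mathcal A_k}$ given $(U_{\mathcal A_k},Q)$ and given $(U_{\mathcal B_k},Q)$, each translated to have mean zero. Let $\zeta_m$ be the first conditional mean minus the second.

The random measure $P_m$ is the law of $m^{-1/2}$ times a sum of $m$ independent centered vectors. Their conditional covariances are i.i.d. with mean $D_k(a_m)$. Since $N$ is standard normal, Jensen's inequality bounds each unconditional moment of these vectors uniformly in $m$. So the average conditional covariance tends to $D_k$ in probability. Also, the sum of the conditional third absolute moments, divided by $m^{3/2}$, has expectation $O(m^{-1/2})$.

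Lyapunov's theorem therefore gives $P_m\to\mathcal N(0,D_k)$ weakly, in probability. In the same way, $P_m^-\to\mathcal N(0,D_k^-)$. The vector $\zeta_m$ is a normalized sum of i.i.d. centered vectors with uniformly bounded third moments, and it converges in law to $\zeta\sim\mathcal N(0,D_k^--D_k)$.

We have $r_k(b_1)=\mathrm E\,D_{\rm KL}(P_m*\delta_{\zeta_m}\|P_m^-)$. Relative entropy is nonnegative and jointly lower semicontinuous under weak convergence [16]. The portmanteau theorem, applied to $(P_m,P_m^-,\zeta_m)$, yields
$$\liminf_mr_k(b_1)\ge\mathrm E\,D_{\rm KL}\big(\mathcal N(\zeta,D_k)\,\|\,\mathcal N(0,D_k^-)\big)=\tfrac12\log\frac{|D_k^-|}{|D_k|}.$$

Likewise, the centered conditional law of $\bar N^{(1)}$ given $(U,Q)$ tends to $\mathcal N(0,D_{\mathcal K})$. The mutual information across the channel $N\mapsto FN+\Xi$ is a translation-invariant, weakly lower semicontinuous function of the input law. Hence
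$$\liminf_m\ell(b_1)\ge\tfrac12\log|I+FD_{\mathcal K}F^{\mathsf T}|.$$
By (15) and (16), the feasible family $(D_k)$ has $L\le L^*$, the desired contradiction. ∎

### B. Reduction to Local Test Channels

We return to the source $(X,Y)$. The following resampling step is a forest version of the argument in [7, Theorem 6].

**Lemma 4.** *Under (C1), for every Gaussian scheme $U$ there is a local Gaussian scheme $U'$ such that $I(X;U')=I(X;U)$ and*
$$I(Y;U'_l|U'_{\mathcal T})\le I(Y;U_l|U_{\mathcal T})$$
*for all $l$ and all lower sets $\mathcal T\supseteq\mathcal B_l$ with $l\notin\mathcal T$. In particular, no $\Gamma_{\mathcal T}$ decreases.*

*Proof:* We make the descriptions local in the order $k=K,\ldots,1$. At stage $k$, each $U_l$ with $l\notin\mathcal A_k$ depends only on $Y_{\mathcal K\setminus\mathcal A_k}$ and its own noise. Write
$$Y_{\mathcal B_k}=\mathrm E[Y_{\mathcal B_k}|Y_k,U_{\mathcal B_k}]+G.$$
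By (C1) and joint Gaussianity, $G$ is independent of $(X,Y_k,U_{\mathcal K\setminus\{k\}},\Xi_k)$. Substitute this expression into $U_k$, and there replace $G$ by an independent copy. The law of $(X,U)$ is unchanged. The new $U_k$ is a linear function of $(Y_k,U_{\mathcal B_k})$ plus independent Gaussian noise with covariance at least $I$.

For $l$ and $\mathcal T$ as in the statement, $I(Y;U_l|U_{\mathcal T})$ equals $h(U_l|U_{\mathcal T})$ minus the entropy of the noise in $U_l$. The first term is unchanged, and the second has not decreased.

Finally, subtract from $U_k$ its linear term in $U_{\mathcal B_k}$ and whiten its noise. This makes $U_k$ local, and it acts invertibly on $U_{\mathcal T}$ for every lower set. The claim about $\Gamma_{\mathcal T}$ follows from the second expression in (2) and the chain rule. ∎

### C. Converse

We may take $V$ standard normal, possibly of dimension zero. Put $\tilde Y=Y-\mathrm E[Y|V]$. Its covariance is at least $\Sigma_{y|x}\succ0$. Let $N_k$ be the whitened version of $\tilde Y_k-\mathrm E[\tilde Y_k|\tilde Y_{\mathcal B_k}]$. Comparable encoders have uncorrelated $N_k$ by construction, and incomparable ones by (C2). So $N$ is standard normal.

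Applying the same linear map to $Y$ gives
$$Z=HV+N$$
for some matrix $H$, and $Z_{\mathcal A_k}$ is an invertible linear function of $Y_{\mathcal A_k}$. The residual $X-\mathrm E[X|V]$ is a linear function of $N$ plus independent Gaussian noise. Since $I(X;Y|V)<\infty$, it takes values in the support of that noise. Whitening on this support turns it into $W=FN+\Xi$, with $(W,N)$ independent of $V$.

Any code, with $Q=V^n$, is a scheme for $(W^n,N^n)$. Apply Lemma 1 to this source, mix the $n$ single-letter schemes uniformly, and apply Lemma 3. Let $C_k$ and $D_k$ belong to the resulting Gaussian scheme. Define a Gaussian scheme for the original source by $U_k=C_kZ_{\mathcal A_k}+\Xi_k$. Given $V$, the two Gaussian schemes differ only by known shifts. So (7), (8) and (13) give, for each lower set $\mathcal T$ with complement $\mathcal S$,
$$I(X^n;J|V^n)\le nI(X;U|V),\qquad I(Y^n;J_{\mathcal S}|V^n,J_{\mathcal T})\ge nI(Y;U_{\mathcal S}|V,U_{\mathcal T}).\tag{17}$$
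Since removing conditioning can only increase the mmse, we also have
$$\frac1n\sum_iE_i\succeq D_{\mathcal T},\qquad E_i:=\mathrm{mmse}(N_{\mathcal T,i}|V^n,J_{\mathcal T}).\tag{18}$$

We bound $I(V^n;J_{\mathcal T})$ by the Fisher information method of [17], [2]. Let $H_{\mathcal T}$ be the block of rows of $H$ indexed by $\mathcal T$. Since $J_{\mathcal T}$ is a function of $Z^n_{\mathcal T}$, differentiating the Gaussian density under the integral gives
$$\nabla_{v_i}\log p(V^n|J_{\mathcal T})=-V_i+H_{\mathcal T}^{\mathsf T}\,\mathrm E[N_{\mathcal T,i}|V^n,J_{\mathcal T}].$$
The two terms are uncorrelated because $V$ and $N$ are independent. Let $\Phi$ be the second-moment matrix of the full gradient. Its $i$-th diagonal block is $I+H_{\mathcal T}^{\mathsf T}(I-E_i)H_{\mathcal T}$.

The inequality $h(V^n|J_{\mathcal T})\ge\frac12\log|2\pi e\,\Phi^{-1}|$, see [17], gives $I(V^n;J_{\mathcal T})\le\frac12\log|\Phi|$. Fischer's determinant inequality, concavity of $\log|\cdot|$ and (18) now yield
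$$I(V^n;J_{\mathcal T})\le\frac n2\log\left|I+H_{\mathcal T}^{\mathsf T}(I-D_{\mathcal T})H_{\mathcal T}\right|=nI(V;U_{\mathcal T}).\tag{19}$$
For the equality, write $U_{\mathcal T}=CZ_{\mathcal T}+\Xi_{\mathcal T}$. Then $D_{\mathcal T}=(I+C^{\mathsf T}C)^{-1}$, and so $I-D_{\mathcal T}=C^{\mathsf T}(I+CC^{\mathsf T})^{-1}C$.

Substituting (17) and (19) into (9) shows that $\Delta\le R(\mathcal T^c)+\Gamma_{\mathcal T}$ for all lower sets, with one Gaussian scheme. By Lemma 4, this scheme may be taken local. With $\Omega_k=C_k^{\mathsf T}C_k$, the first expression in (2) gives (5).

The inequality for $\mathcal T=\emptyset$ bounds the $\Omega_k$ in terms of $R(\mathcal K)$. Hence the region defined by (5) is closed, and it contains $\mathcal R_{\rm IB}$.

### D. Achievability and the Complex Case

Let a tuple satisfy (5), and fix $\mu\in\mathbb R_+^K$. By Lemmas 2 and 4, inequality (10) holds for some local Gaussian scheme. For a local scheme, the point (12) satisfies (4), because $h(U_k|U_{<k})\ge h(U_k|U_{<k},U_{\mathcal S^c})$ for $k\in\mathcal S$. The separation argument of Appendix A, applied to $\mathcal R_{\rm G}$, places the tuple in $\mathcal R_{\rm G}\subseteq\mathcal R_{\rm IB}$. So the three regions coincide. ∎

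For a circularly symmetric complex source, choose $H$ and $F$ complex-linear and apply the real proof. Let $O$ represent multiplication by $\sqrt{-1}$. The feasible families $(D_k)$ and $(OD_kO^{\mathsf T})$ give the same values in (15) and (19). By Step 1 and concavity of $\log|\cdot|$, their geometric mean still satisfies (17) and (19). It commutes with $O$, so its Gaussian scheme is circularly symmetric. Lemma 4 preserves this property, which proves the claim in Remark 2.

## Appendix C: Proof of Proposition 1

Let $C$ be constant for Source I, and let $C=Y_c$ for Source II. In Source I, omit encoder $c$ from the argument. Let $\mathcal O$ be the set of encoders other than $a,b,c$, and assume $P>1$.

*An outer bound on $\mathcal R_{\rm G}$.* Let $\Sigma$ and $\Sigma'$ be the covariances of $(Y_a,Y_b)$ given $C$ and given $(X,C)$. For both sources,
$$P\le\Sigma'_{ii}\le\Sigma_{ii}\le\Sigma'_{ii}+1,\qquad|\Sigma'|=P,\qquad|\Sigma|\le2P.$$
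For a local Gaussian scheme, let $\omega_a=C_a^{\mathsf T}C_a$, $\omega_b=C_b^{\mathsf T}C_b$ and $\Omega=\mathrm{diag}(\omega_a,\omega_b)$. Put $\delta=I(X;U_a,U_b|C)$ and $\rho=I(Y;U_a,U_b|C)$. Since $e^{2\delta}=|I+\Omega\Sigma|/|I+\Omega\Sigma'|$,
$$2\delta\le e^{2\delta}-1\le\frac{\omega_a+\omega_b+P\omega_a\omega_b}{1+P(\omega_a+\omega_b)+P\omega_a\omega_b}\le\min\{1,\;P^{-1}+\omega_a\}.$$
If $\omega_a\le P^{-1/2}$, then $\delta\le P^{-1/2}$. Otherwise $\rho\ge\frac12\log(1+P\omega_a)\ge\frac14\log P$, while $\delta\le\frac12$. In both cases $\delta\le\epsilon_P(1+\rho)$, where $\epsilon_P=\max\{P^{-1/2},2/\log P\}$.

By (4) and data processing, $\rho\le I(Y;U_a,U_b|U_c)\le R_a+R_b+R(\mathcal O)$ and $\Delta\le I(X;C)+\delta+R(\mathcal O)$. Hence
$$\Delta\le I(X;C)+R(\mathcal O)+\epsilon_P\big(1+R_a+R_b+R(\mathcal O)\big).\tag{20}$$
This inequality is affine, so it holds throughout $\mathcal R_{\rm G}$.

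*A code that violates (20).* We use a one-bit form of the modulo-sum idea of [18], [6]. Let $s(y)=(-1)^{\lfloor y\rfloor}$. Encoders $a$ and $b$ send $s(Y_a)$ and $s(Y_b)$. Let $\Pi$ be the product of these two signs.

In both sources $Y_a-Y_b=X+N$. Given $(X,N,N')$, the variable $Y_b$ is Gaussian with variance $P$. As $P\to\infty$, its residue modulo $2$ tends to the uniform law in total variation, uniformly in the mean. Therefore $\mathrm E[\Pi|X,C]-g(X)\to0$ uniformly, where
$$g(x)=\mathrm E\,\tau(x+N),\qquad\tau(t)=\tfrac12\int_0^2s(y+t)s(y)\,dy.$$
The function $\tau$ has period $2$ and equals $1-2|t|$ on $[-1,1]$. Gaussian smoothing multiplies each Fourier coefficient by a nonzero number. So $g$ is continuous, periodic and nonconstant.

Given $C$, the target $X$ is Gaussian with variance in $[3/4,1]$. By periodicity and compactness, $\mathrm{Var}(g(X)|C)\ge\gamma$ for some $\gamma>0$ independent of $P$. Pinsker's inequality gives
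$$I(X;\Pi|C)\ge\tfrac12\,\mathrm E\big[(\mathrm E[\Pi|X,C]-\mathrm E[\Pi|C])^2\big]\ge\gamma/2-o(1).$$
Let encoder $c$ send a sufficiently fine finite quantization of $Y_c$, and let the encoders in $\mathcal O$ send nothing. For large $P$, this achieves $\Delta=I(X;C)+\gamma/4$ with $R_a=R_b=\log2$, $R(\mathcal O)=0$ and $R_c$ finite. Since $\epsilon_P\to0$, this tuple violates (20) for large $P$. ∎
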